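\documentclass[reqno]{amsart}

\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, urlcolor=blue, linktocpage=true}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\title[On the approximation by two neurons with fixed weights]{On the approximation by two neurons with fixed weights and an explicit sigmoidal function}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Guliyev and Ismailov proved that, for a suitable sigmoidal activation function, neural networks with two hidden neurons and both weights equal to $1$ are dense in the space of continuous functions on a compact set of real numbers. Their activation function is glued together from infinitely many pieces, depends on the diameter of the set, and is only almost monotone. We give a short proof in which the activation function is one explicit series of shifted powers of the logistic function. The approximation property follows from a single inequality and the Weierstrass theorem. The proof also gives more: our function is real analytic, strictly increasing on the whole line, and the same for all compact sets.
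\end{abstract}

\maketitle

\tableofcontents

\section{Introduction} \label{sec:introduction}

A basic question about neural networks is how many neurons are needed to approximate a given continuous function. For a single hidden layer feedforward neural network (SLFN) with $r$ hidden neurons, the approximants are the sums
\begin{equation} \label{eq:network}
  \sum_{i=1}^r c_i \sigma(\mathbf{w}^i \cdot \mathbf{x} - \theta_i), \qquad \mathbf{x} \in \mathbb{R}^D,
\end{equation}
with weights $\mathbf{w}^i \in \mathbb{R}^D$, real thresholds $\theta_i$ and real coefficients $c_i$. The activation function $\sigma \colon \mathbb{R} \to \mathbb{R}$ is called \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

When $r$ is unrestricted, density is well understood. Cybenko \cite{C89} established it for all continuous sigmoidal functions, and Leshno, Lin, Pinkus and Schocken \cite{LLPS93} for all continuous functions other than polynomials. Hahm and Hong \cite{HH04} showed that in one variable all the neurons of a sigmoidal network may share one weight. In these results $r$ is allowed to grow as the error decreases.

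Maiorov and Pinkus \cite{MP99} discovered that a specially designed $\sigma$ makes this growth unnecessary. They proved the existence of an analytic, strictly increasing sigmoidal function such that linear combinations of three of its translates are dense in $C[-1, 1]$ (see also \cite[Section~6]{P99} for a smooth version). Guliyev and Ismailov \cite{GI16} gave an algorithm for a smooth, almost monotone function for which one neuron and an additive constant suffice. Almost monotonicity has the following meaning: a function is \emph{$\lambda$-strictly increasing} on a set if it differs there by at most $\lambda$ from a strictly increasing function. The same authors then obtained the result with which we are concerned.

\begin{theorem}[Guliyev and Ismailov {\cite[Theorem~4.2]{GI18}}] \label{thm:GI}
Given a compact set $Q \subset \mathbb{R}$ of diameter $d$ and a number $\lambda > 0$, one can construct by an algorithm a computable sigmoidal function $\sigma \in C^\infty(\mathbb{R})$, strictly increasing on $(-\infty, d)$ and $\lambda$-strictly increasing on $[d, +\infty)$, such that the functions
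\begin{equation*}
  c_1 \sigma(x - \theta_1) + c_2 \sigma(x - \theta_2), \qquad c_1, c_2, \theta_1, \theta_2 \in \mathbb{R},
\end{equation*}
are dense in $C(Q)$ in the uniform norm.
\end{theorem}

The proof in \cite{GI18}, also presented in \cite[Section~5.3]{I20}, first treats a segment \cite[Theorem~4.1]{GI18}, and nearly all of its work lies in building $\sigma$. The monic rational polynomials are listed by means of the Calkin--Wilf sequence and continued fractions. The range of each polynomial is estimated, and an affine copy of its graph is fitted between an auxiliary increasing function and the constant $1$. Consecutive copies are joined by smooth transitions, whose widths are determined from bounds on derivatives. A separate formula supplies the left tail.

Later work on networks of fixed size has produced elementary activation functions; see Yarotsky \cite{Y21} and Li, Yang and Zhang \cite{LYZ26}. Fan, Li, Wang and Wang \cite{FLWW26} and Cheng, Wang and Wang \cite{CWW26} obtained explicit parameters by coding the target function as an integer. These networks have several hidden layers and variable weights, so they do not yield Theorem~\ref{thm:GI}.

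In this note we prove Theorem~\ref{thm:GI} without any fitting or joining. The idea is to store in $\sigma$ only functions that are already increasing sigmoids up to a constant factor, namely sums of powers of the logistic function. Shifts of such functions can simply be added, and the sum inherits their monotonicity, limits and analyticity. Their differences are dense after scaling, and a difference is exactly what two neurons can form. The complete proof occupies Sections~\ref{sec:construction}--\ref{sec:main}. The only result it takes from approximation theory is the Weierstrass theorem: polynomials with rational coefficients are dense in $C(K)$ for every compact $K \subset \mathbb{R}$. We end with an example and with the reason why the result is confined to one variable.

\section{Construction of the activation function} \label{sec:construction}

The construction has three steps and involves neither $Q$ nor $\lambda$.

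1. Take the logistic function
\begin{equation*}
  s(x) := \frac{1}{1 + e^{-x}}.
\end{equation*}
It is sigmoidal and strictly increasing, and $0 < s(x) < \min\{1, e^x\}$.

2. Let $p_1 = 2$, $p_2 = 3$, $p_3 = 5, \ldots$ be the primes. For a positive integer $n = p_1^{k_1} \cdots p_l^{k_l}$ put
\begin{equation*}
  u_n(x) := k_1 s(x) + k_2 s(x)^2 + \ldots + k_l s(x)^l, \qquad \Omega(n) := k_1 + \ldots + k_l.
\end{equation*}
Thus $u_1, \ldots, u_6$ are $0$, $s$, $s^2$, $2s$, $s^3$, $s + s^2$. By Step 1,
\begin{equation} \label{eq:u}
  0 \le u_n(x) \le \Omega(n) \min\{1, e^x\}.
\end{equation}
Since $\Omega(j) < 2^{\Omega(j)} \le j$, we have $\Omega(j) \le j - 1$, and hence
\begin{equation} \label{eq:tail}
  \sum_{j > n} \frac{\Omega(j)}{j!} \le \sum_{j > n} \left( \frac{1}{(j-1)!} - \frac{1}{j!} \right) = \frac{1}{n!}, \qquad n = 1, 2, \ldots.
\end{equation}

3. Define
\begin{equation} \label{eq:sigma}
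  \sigma(x) := \frac{1}{A} \sum_{j=1}^{\infty} \frac{u_j(x + j!)}{j!}, \qquad \text{where} \quad A := \sum_{j=1}^{\infty} \frac{\Omega(j)}{j!}.
\end{equation}
Both series converge by (\ref{eq:u}) and (\ref{eq:tail}). As $\Omega(1) = 0$ and $\Omega(2) = 1$, the case $n = 1$ of (\ref{eq:tail}) gives $1/2 \le A \le 1$.

\section{Properties and computation of the activation function} \label{sec:properties}

The following properties are read off from (\ref{eq:sigma}) term by term.

\begin{enumerate}
  \item \emph{$\sigma$ is real analytic.} In the strip $|\operatorname{Im} z| < \pi/2$ we have $\operatorname{Re} e^{-z} > 0$, so $s$ is holomorphic there and $|s(z)| < 1$. Hence $|u_j(z + j!)| \le \Omega(j)$. The series therefore converges uniformly in the whole strip, and its sum is holomorphic.

  \item \emph{$\sigma$ is strictly increasing on $\mathbb{R}$ and sigmoidal.} For $j \ge 2$ the function $u_j$ increases strictly, with limits $0$ at $-\infty$ and $\Omega(j)$ at $+\infty$. By uniform convergence, the limits may be taken termwise.

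  \item \emph{$\sigma$ is computable.} Stopping the two series in (\ref{eq:sigma}) at $j = n \ge 2$ gives an explicit elementary function $\sigma_n$ with values in $[0, 1]$. The omitted tails $R(x)$ and $T$ of the first and second series satisfy $0 \le R(x) \le T \le 1/n!$. Hence
  \begin{equation*}
    |\sigma(x) - \sigma_n(x)| = \frac{|R(x) - T \sigma_n(x)|}{A} \le \frac{2}{n!}, \qquad x \in \mathbb{R}.
  \end{equation*}
\end{enumerate}

\section{Main results} \label{sec:main}

We now turn to the approximation property.

\begin{theorem} \label{thm:1}
Let $\sigma$ be the function (\ref{eq:sigma}), let $Q \subset \mathbb{R}$ be a nonempty compact set, and let $f \in C(Q)$ and $\varepsilon > 0$. Then there are positive integers $m$, $n$ and $N$ such that
\begin{equation*}
  \left| f(x) - \frac{A\, m!}{N}\, \sigma(x - m!) + \frac{A\, n!}{N}\, \sigma(x - n!) \right| < \varepsilon, \qquad x \in Q.
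\end{equation*}
\end{theorem}

\begin{proof}
We first show that one neuron reproduces $u_n$ with an error bounded independently of $n$. By (\ref{eq:sigma}),
\begin{equation*}
  E_n(x) := A\, n!\, \sigma(x - n!) - u_n(x) = n! \sum_{j \ne n} \frac{u_j(x + j! - n!)}{j!}.
\end{equation*}
The terms with $j > n$ contribute at most $1$, by (\ref{eq:u}) and (\ref{eq:tail}). If $j < n$, then $j! \le n!/2$, so by (\ref{eq:u}) these terms contribute at most $A\, n!\, e^{x - n!/2}$. This does not exceed $e^x$, because $A \le 1$ and $t \le e^{t/2}$ for all real $t$. Thus
\begin{equation} \label{eq:key}
  0 \le E_n(x) \le 1 + e^x, \qquad x \in \mathbb{R}, \quad n = 1, 2, \ldots.
\end{equation}

Next, the function $y \mapsto f(s^{-1}(y))/y$ is continuous on the compact set $s(Q) \subset (0, 1)$. Approximate it with error less than $\varepsilon/2$ by a polynomial with rational coefficients, multiply by $y$, and put $y = s(x)$. We obtain integers $k_1, \ldots, k_l$ and a common denominator $N \ge 1$ such that
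\begin{equation} \label{eq:W}
  \left| f(x) - \frac{k_1 s(x) + \ldots + k_l s(x)^l}{N} \right| < \frac{\varepsilon}{2}, \qquad x \in Q.
\end{equation}
Multiplying $N$ and all the $k_i$ by one large integer, we may assume that $(1 + e^x)/N \le \varepsilon/2$ on $Q$.

Finally, write the positive rational number $p_1^{k_1} \cdots p_l^{k_l}$ in lowest terms as $m/n$. Then the numerator in (\ref{eq:W}) equals $u_m(x) - u_n(x)$. By (\ref{eq:key}) and (\ref{eq:W}), the quantity to be estimated is
\begin{equation*}
  \left| f(x) - \frac{u_m(x) - u_n(x)}{N} - \frac{E_m(x) - E_n(x)}{N} \right| < \frac{\varepsilon}{2} + \frac{1 + e^x}{N} \le \varepsilon
\end{equation*}
for all $x \in Q$.
\end{proof}

Together with Section~\ref{sec:properties}, this proves the following statement.

\begin{theorem} \label{thm:2}
The function $\sigma$ defined by (\ref{eq:sigma}) is computable, sigmoidal, real analytic and strictly increasing on $\mathbb{R}$. For every compact set $Q \subset \mathbb{R}$, the functions $c_1 \sigma(x - \theta_1) + c_2 \sigma(x - \theta_2)$ with $c_1, c_2 \in \mathbb{R}$ and positive integers $\theta_1$, $\theta_2$ are dense in $C(Q)$.
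\end{theorem}

A strictly increasing function is $\lambda$-strictly increasing for every $\lambda > 0$. Hence Theorem~\ref{thm:2} contains Theorem~\ref{thm:GI}, with one activation function serving all $Q$ and all $\lambda$. One neuron would not be enough, since $c\, \sigma(x - \theta)$ never changes sign.

\begin{remark}
Several ingredients of the proof are classical. Storing a countable family in distant translates of one function goes back to Birkhoff \cite{B29}. Maiorov and Pinkus \cite{MP99} used this device for neural networks, and it underlies \cite{GI16, GI18} as well. Series with rapidly decreasing coefficients, in which a shift and a rescaling bring out a single term, occur in Doeblin's universal laws (see \cite[Section~XVII.9]{F71}) and in the construction of supercyclic vectors by Hilden and Wallen \cite{HW74}. Coding a finite sequence by exponents of primes is G\"odel's numbering.

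What differs from \cite{GI16, GI18, MP99} is the role of the neurons. There one neuron carries an approximant of $f$, and the others cancel the terms that were added to it to keep $\sigma$ sigmoidal and monotone or almost monotone. Here the two neurons carry the positive and the negative coefficients of a polynomial in $s$. Each of these parts already has the required shape, so no such terms are needed. Moreover, the parts need not be reproduced exactly. The crude bound (\ref{eq:key}) suffices, because the denominator $N$ can be made as large as we please.
\end{remark}

\section{Calculation of the network parameters} \label{sec:example}

Once the integers $k_1, \ldots, k_l$ and $N$ in (\ref{eq:W}) are known, the network is given by closed formulas:
\begin{gather*}
  m = \prod_{k_i > 0} p_i^{k_i}, \qquad n = \prod_{k_i < 0} p_i^{-k_i}, \\
  \theta_1 = m!, \qquad \theta_2 = n!, \qquad c_1 = \frac{A \theta_1}{N}, \qquad c_2 = -\frac{A \theta_2}{N},
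\end{gather*}
where $A \approx 0.76139$. As an example, take $f(x) = e^{-x}/(1 + e^{-x})^2$ on $[-1, 1]$. Since $f = s - s^2$, we may choose any $N$ and set $k_1 = N$, $k_2 = -N$. Then $\theta_1 = (2^N)!$ and $\theta_2 = (3^N)!$, and by (\ref{eq:key}) the error is at most $(1 + e)/N$.

The thresholds are very large, as they are in the numerical examples of \cite{GI18}, and we claim no gain in numerical efficiency. The particular function built in \cite{GI18} also allows $\theta_2$ to be chosen independently of $f$, and represents certain polynomials exactly. These two features are not part of Theorem~\ref{thm:GI}, and we do not claim them for (\ref{eq:sigma}).

\section{The multivariate case} \label{sec:multivariate}

Guliyev and Ismailov \cite[Section~6]{GI18} deduced from a theorem of Lin and Pinkus \cite{LP93} that SLFNs whose weights have a bounded number of directions are not dense in several variables (see also \cite{CWW26}). This fact was not used above. For completeness, we verify it by the standard device of taking mixed differences.

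\begin{theorem}
Let $D \ge 2$, $k \ge 1$ and $f(\mathbf{x}) := \max\{0, 1 - 2^k |\mathbf{x}|\}$. Let $h$ be a network (\ref{eq:network}), with an arbitrary activation function, whose weights lie on at most $k$ lines through the origin. Then $|f - h| \ge 2^{-k}$ at some point of the unit ball.
\end{theorem}

\begin{proof}
Grouping the neurons by lines, write $h(\mathbf{x}) = \sum_{i=1}^k g_i(\mathbf{a}^i \cdot \mathbf{x})$. Choose vectors $\mathbf{v}^i \perp \mathbf{a}^i$ of length $2^{-i}$, and for $I \subset \{1, \ldots, k\}$ put $\mathbf{v}_I := \sum_{i \in I} \mathbf{v}^i$. These $2^k$ points lie in the unit ball. The functional $L(g) := \sum_I (-1)^{|I|} g(\mathbf{v}_I)$ annihilates the $i$-th summand of $h$, because the terms for $I \not\ni i$ and $I \cup \{i\}$ cancel. If $I$ is nonempty with least element $i$, then $|\mathbf{v}_I| \ge 2^{-i} - \sum_{i < j \le k} 2^{-j} = 2^{-k}$, so $f(\mathbf{v}_I) = 0$. Hence $L(f - h) = f(\mathbf{0}) = 1$, and one of the $2^k$ terms of this sum has absolute value at least $2^{-k}$.
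\end{proof}

\end{document}
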